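\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CMI}{\mathrm{CMI}}

\title{Proper Learning with Bounded\\ Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the realizable setting, a consistent learner whose conditional mutual information (CMI) is bounded independently of the sample size $n$ has risk $O(1/n)$. We ask whether CMI can certify this rate whenever some proper learner attains it, and we give two positive answers.

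First, every VC class with finite dual Helly number has a deterministic, consistent, proper learner with bounded CMI. This solves an open problem of Haghifam, Dziugaite, Moran and Roy. The learner is a proper stable sample compression scheme.

Second, there is a single function $F$ with the following property. For every class on a countable domain and every $n$, if some proper learner has worst-case risk $\rho/n$, then some proper learner has CMI and expected number of training errors at most $F(\rho)$. Moreover, the optimal CMI and $n$ times the optimal risk of proper learners obey the same trichotomy: bounded, logarithmic, or linear.

Both results rest on a covering theorem. From any realizable sample one can extract a bounded list of hypotheses such that every $k$ examples are fit by one of them, and such that the list survives all deletions that spare a bounded set of examples. Our constants are of tower type, so the results settle the dependence on $n$ but not the dependence on the VC dimension.
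\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds control the risk of a learning algorithm through the dependence of its output on the training data \cite{RZ,XR}. Steinke and Zakynthinou \cite{SZ} measure this dependence conditionally on a supersample that contains the training set. The resulting quantity is the \emph{conditional mutual information} (CMI), and a consistent learner has expected risk $O(\CMI/n)$. They showed that every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$, and they conjectured that the logarithm can be removed \cite{SZopen}. Haghifam, Dziugaite, Moran and Roy refuted this for proper learners.

\begin{theorem}[Thm.~4.4 of \cite{HDMR}]\label{thm:negative}
There are no function $f$ and constant $c$ such that every class of VC dimension $d$ has a proper learner which, for all $n\ge d$, has CMI at most $f(d)$ and expected empirical risk at most $cd/n$ on realizable samples.
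\end{theorem}

The reason is statistical: some VC classes have no proper learner with risk $O(1/n)$. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ} traced this to large minimal unrealizable sets of examples. They also proved that a VC class with finite \emph{dual Helly number} does have a proper learner with risk $O(1/n)$.

Theorem~\ref{thm:negative} therefore leaves open whether CMI has a limitation of its own. Could a class be properly learnable at rate $1/n$, but only by algorithms of unbounded CMI? Haghifam et al.\ \cite[Sec.~6]{HDMR} posed the problem of excluding this for classes with finite dual Helly number, and observed that a counterexample would separate the CMI framework from VC theory. Their results cover classes with finite star number, and classes such as halfspaces that were already known to have a proper \emph{stable} compression scheme.

Later work removed the logarithm for smaller information measures. Haghifam, Moran, Roy and Dziugaite \cite{LOO} did so with a leave-one-out variant. Hanneke and Wang \cite{HW} obtained evaluated CMI $O(d)$ with a majority vote. Both results use improper learners and count only the information in the losses on the supersample, whereas CMI counts the information in the whole hypothesis.

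There has also been progress on sample compression. Every VC class has a scheme of bounded size \cite{MY}, the size can be made nearly quadratic in $d$ \cite{Cai}, and Chernikov \cite{Ch} has constructed proper schemes of size $2^{O(d)}$. In general, however, a scheme of size $c$ only gives CMI $O(c\log n)$, and Theorem~\ref{thm:negative} shows that Chernikov's schemes cannot always be stable. Stable schemes have recently been studied under the stronger assumption of finite Littlestone dimension \cite{StableLit}. To our knowledge, $O(d\log n)$ remained the best CMI bound for proper learning under the dual Helly condition alone.

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.5em]
\item We prove that every VC class with finite dual Helly number has a proper stable compression scheme, and hence a proper learner with bounded CMI (Theorem~\ref{thm:helly}). This solves the problem of \cite{HDMR}. The problem allows randomization and empirical risk $O(1/n)$; our learner is deterministic and consistent.

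\item We prove that CMI is \emph{universal for proper learning} on countable domains (Theorem~\ref{thm:universal}). At each sample size, the best CMI bound and the best risk, both multiplied by $n$, bound each other through functions that depend on neither the class nor $n$. No Helly-type assumption is needed.

\item We characterize the classes on a countable domain that admit a consistent proper learner with bounded CMI. They are the classes with finite VC dimension and finite hollow star number. For every other class the CMI is $\Omega(\log n)$ for infinitely many $n$ (Corollary~\ref{cor:trichotomy}).
\end{enumerate}

The main technical step is the covering theorem described in the abstract (Theorem~\ref{thm:cover}). We derive it from a version of the box-covering theorem of B\'ar\'any and Lehel \cite{BL} that is stable under deletions (Lemma~\ref{lem:box}). Both proofs are elementary.

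\section{Preliminaries}

Let $\cH\subseteq\{0,1\}^{\cX}$ be a nonempty class and let $\cZ=\cX\times\{0,1\}$. A hypothesis $h$ \emph{errs} at $(x,y)$ if $h(x)\ne y$. It \emph{fits} a set $A\subseteq\cZ$ if it errs nowhere on $A$. The set $A$ is \emph{realizable} if some $h\in\cH$ fits it, and \emph{$k$-realizable} if all its subsets of size at most $k$ are realizable. A subclass $G\subseteq\cH$ \emph{shatters} $A$ if its members produce all $2^{|A|}$ patterns of errors on $A$. The VC dimension $d$ is the supremum of the sizes of the finite sets shattered by $\cH$.

We write $R_\cD(h)$ for the probability that $h$ errs under a distribution $\cD$ on $\cZ$, and $\hat R_S(h)$ for its fraction of errors on a sample $S$. The distribution $\cD$ is realizable if $R_\cD(h)=0$ for some $h\in\cH$. A learner $\cA_n$ may be randomized. It is \emph{proper} if its output lies in $\cH$, and \emph{consistent} if its output fits every realizable training sample. Logarithms are natural.

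On a countable domain all our maps are measurable. On an uncountable domain our construction uses the well-ordering theorem and, as in \cite{HDMR}, we assume that the resulting learner is measurable. The statements about stable maps and compression are combinatorial and do not need this assumption.

\subsection{CMI of proper learners}

Let $Z=(Z_{i,j})_{i\in\{0,1\},\,j\in[n]}$ have independent entries with law $\cD$. Let $U$ be uniform on $\{0,1\}^n$ and independent of $Z$, and put $S_n=(Z_{U_j,j})_{j\in[n]}$. Then
\[
\CMI_\cD(\cA_n)=I(\cA_n(S_n);U\mid Z)\le n\log2 .
\]
Steinke and Zakynthinou \cite{SZ} proved that
\begin{equation}\label{eq:sz}
\EE R_\cD(\cA_n(S_n))\le 2\,\EE\hat R_{S_n}(\cA_n(S_n))+\frac{3\,\CMI_\cD(\cA_n)}{n}.
\end{equation}
Define the optimal risk and the optimal information cost of proper learning by
\begin{align*}
\mathsf R_n(\cH)&=\inf_{\cA_n}\sup_{\cD}\ \EE R_\cD(\cA_n(S_n)),\\
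\mathsf I_n(\cH)&=\inf_{\cA_n}\sup_{\cD}\ \Big[\CMI_\cD(\cA_n)+n\,\EE\hat R_{S_n}(\cA_n(S_n))\Big],
\end{align*}
where $\cA_n$ ranges over proper learners and $\cD$ over realizable distributions. By \eqref{eq:sz},
\begin{equation}\label{eq:easy}
n\mathsf R_n(\cH)\le3\,\mathsf I_n(\cH).
\end{equation}
Our goal is a converse to \eqref{eq:easy}.

\subsection{Hollow stars and the dual Helly number}

We use two parameters from \cite{BHMZ}. A \emph{hollow star} is a finite unrealizable set all of whose proper subsets are realizable. The \emph{hollow star number} $k_o$ is the supremum of the sizes of hollow stars. The \emph{dual Helly number} $k_w$ is the least $k$ such that every $k$-realizable set, finite or infinite, is realizable; it is infinite if there is no such $k$.

If $k_o\le k$, then every \emph{finite} $k$-realizable set is realizable. We always have $k_o\le k_w$. By compactness, equality holds when $\cH$ is closed in the product topology.

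\subsection{Stable maps}

It is convenient to define stability for maps with arbitrary values.

\begin{definition}
A map $\Phi$ on the finite subsets of a set $\Omega$ is \emph{$c$-stable} if every finite $S\subseteq\Omega$ has a subset $C$ with $|C|\le c$ such that
\[
C\subseteq S'\subseteq S\quad\Longrightarrow\quad\Phi(S')=\Phi(S).
\]
We call $C$ a \emph{certificate} for $S$.
\end{definition}

We apply such a map to a training sample by applying it to the set of examples in the sample. A consistent $c$-stable learner is a stable compression scheme of size at most $c$ in the sense of \cite{BHMZ}: compress $S$ to a certificate, and reconstruct by applying $\Phi$.

For a set $S$, let $S^{(j)}$ denote the family of its subsets of size at most $j$.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\Phi$ is $a$-stable and $\Psi_v$ is $b$-stable for every value $v$ of $\Phi$, then every function of $(\Phi(S),\Psi_{\Phi(S)}(S))$ is $(a+b)$-stable.
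\item If $\Phi$ is $c$-stable and $\Phi(S)\subseteq S$ for all $S$, then $|\Phi(S)|\le c$.
\item If $\Phi$ is $c$-stable on the finite subsets of $\Omega^{(j)}$, then $S\mapsto\Phi(S^{(j)})$ is $jc$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the union of the two certificates. For (b), a certificate $C$ satisfies $\Phi(S)=\Phi(C)\subseteq C$. For (c), take the union of the members of a certificate for $S^{(j)}$.
\end{proof}

The next lemma is the stable compression bound of \cite[Thm.~3.4]{HDMR} in our notation. Appendix~\ref{app:cmi} gives the short argument.

\begin{lemma}\label{lem:cmi}
Let $\Phi$ be $c$-stable on the finite subsets of $\cZ$. If the output of $\cA_n$ is a function of $\Phi(S_n)$ and of independent randomness, then $\CMI_\cD(\cA_n)\le2c\log2$ for every $n$ and every distribution $\cD$.
\end{lemma}

\section{Bounded CMI for Classes with Finite Dual Helly Number}\label{sec:helly}

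This section proves our first main result.

\begin{theorem}\label{thm:helly}
For all integers $d,k\ge1$ there is an integer $c(d,k)$ with the following property. Let $\cH$ have VC dimension at most $d$. Suppose that $k_w\le k$, or that $\cX$ is countable and $k_o\le k$. Then $\cH$ has a deterministic, consistent, proper learner $\cA$ that is $c(d,k)$-stable. In particular,
\[
\CMI_\cD(\cA_n)\le 2\,c(d,k)\log 2
\]
for every $n$ and every distribution $\cD$. One can take $c(d,k)$ to be a tower of twos of height $O(d)$ with $k$ on top.
\end{theorem}

By \eqref{eq:sz}, this learner has expected risk $O(c(d,k)/n)$ on realizable distributions. The tail bound for stable compression in \cite{BHMZ} also gives risk $O((c(d,k)+\log(1/\delta))/n)$ with probability $1-\delta$.

The proof has three steps. We first solve a selection problem for linear orders. We then use it to find a stable list of hypotheses that covers the sample. Finally, the Helly condition turns the list into one hypothesis.

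\subsection{Stable domination in several linear orders}

B\'ar\'any and Lehel \cite{BL} proved that every finite $Q\subseteq\mathbb R^M$ has a subset $W$, of size bounded in terms of $M$, such that the boxes spanned by pairs of points of $W$ cover $Q$. We need only the upper sides of the boxes, but we need to choose $W$ stably.

\begin{lemma}\label{lem:box}
Let $\le_1,\dots,\le_M$ be linear orders on a set $\Omega$, and put $\beta(M)=2^{2^{M-1}}4^MM!$. There is a $\beta(M)$-stable map $Q\mapsto W(Q)\subseteq Q$ with the following property. For every $p\in Q$ there are $w,w'\in W(Q)$ such that
\[
\text{for every }u\in[M],\qquad p\le_u w\quad\text{or}\quad p\le_u w' .
\]
\end{lemma}

The $M$ maxima of $Q$ form a stable set that dominates $p$ using $M$ points. What matters in the lemma is that \emph{two} points suffice, however large $M$ is.

Write $\Delta(w,p)=\{u\in[M]:p\le_uw\}$. Fix a maximal intersecting family $\cF$ of nonempty subsets of $[M]$. Such a family is closed under supersets and contains exactly one of $J$ and $[M]\setminus J$ for each $J\subseteq[M]$. We will first find a stable set that contains, for each $p\in Q$, a point $w$ with $\Delta(w,p)\in\cF$. For the family of majorities this is a dominating set in a majority tournament \cite{ABKKW}. Passing from such tournaments to boxes follows an idea in \cite{PG}.

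Let $Q\subseteq\Omega$ be finite, and let $P\subseteq\Omega$ and $J\subseteq[M]$. We define when $P$ is \emph{$J$-large in $Q$} by downward induction on $|J|$.
\begin{itemize}[leftmargin=1.5em]
\item If $J\in\cF$, then $P$ is $J$-large when $P\cap Q\ne\emptyset$.
\item If $J\notin\cF$, then $P$ is $J$-large when $Q\neq\emptyset$ and, for every $p\in Q$, there is $u\notin J$ such that $\{z\in P:z\ge_up\}$ is $(J\cup\{u\})$-large in $Q$.
\end{itemize}
Otherwise $P$ is \emph{$J$-small}. By induction, a large set meets $Q$, and largeness is monotone: if $P$ is $J$-large and $P\cap Q\subseteq P'$, then $P'$ is $J$-large.

Largeness need not be monotone in $Q$, so both possible answers need certificates. Monotonicity in $P$ keeps these certificates small. In a chain of sets, it suffices to certify the smallest large set and the largest small set.

\begin{lemma}\label{lem:game}
Fix $J\subseteq[M]$ and $P\subseteq\Omega$, and let $m=M-|J|$. One can assign to each finite $Q\subseteq\Omega$ a set $W_{J,P}(Q)\subseteq Q$ so that the following hold.
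\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $P$ is $J$-large in $Q$, then for every $p\in Q$ there is $w\in W_{J,P}(Q)\cap P$ with $J\cup\Delta(w,p)\in\cF$.
\item If $P$ is $J$-small in $Q$, then for every $p\in P\cap Q$ there is $w\in W_{J,P}(Q)$ with $\Delta(w,p)\in\cF$.
\item The map that returns $W_{J,P}(Q)$ and reports whether $P$ is $J$-large in $Q$ is $4^mm!$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$. If $J\in\cF$, let $W_{J,P}(Q)$ consist of the $\le_1$-least point of $P\cap Q$, or be empty if $P\cap Q$ is empty. This set is its own certificate, and (i) and (ii) are immediate. This case includes $m=0$.

Suppose that $J\notin\cF$. Put $W_{J,P}(\emptyset)=\emptyset$, and let $Q\ne\emptyset$. For $u\notin J$, write $J_u=J\cup\{u\}$. Let $t_u$ be the $\le_u$-largest $t\in Q$ such that $\{z\in P:z\ge_ut\}$ is $J_u$-large in $Q$. If there is no such $t$, put $t_u=-\infty$, a symbol below every point. Define
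\[
P_u^{\ge}=\{z\in P:z\ge_ut_u\},\qquad P_u^{>}=\{z\in P:z>_ut_u\}.
\]
If $t_u\ne-\infty$, then $P_u^\ge$ is $J_u$-large. The set $P_u^>$ is always $J_u$-small. Indeed, if it were large, then by monotonicity the $\le_u$-least point of $P_u^>\cap Q$ would contradict the choice of $t_u$.

Say that $p\in Q$ \emph{escapes} if $p>_ut_u$ for all $u\notin J$. By monotonicity, for $p\in Q$ the set $\{z\in P:z\ge_up\}$ is $J_u$-large exactly when $p\le_ut_u$. Hence
\begin{equation}\label{eq:escape}
P\text{ is $J$-large in }Q\quad\Longleftrightarrow\quad\text{no point of $Q$ escapes.}
\end{equation}

\emph{The large case.} Let $W_{J,P}(Q)$ be the union of the sets $W_{J_u,P_u^\ge}(Q)$ over all $u\notin J$ with $t_u\ne-\infty$. Given $p\in Q$, choose $u\notin J$ with $p\le_ut_u$. By induction, the union contains some $w\in P_u^\ge$ with $J_u\cup\Delta(w,p)\in\cF$. Since $p\le_ut_u\le_uw$, we have $u\in\Delta(w,p)$. Thus $J\cup\Delta(w,p)\in\cF$, which proves (i).

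\emph{The small case.} Let $x$ be the $\le_1$-least escaping point, and put
\[
W_{J,P}(Q)=\{x\}\cup\bigcup_{u\notin J}W_{J_u,P_u^>}(Q).
\]
Let $p\in P\cap Q$. If $p\in P_u^>$ for some $u\notin J$, then (ii) follows by induction. Otherwise $p\le_ut_u<_ux$ for all $u\notin J$. Then $\Delta(x,p)$ contains $[M]\setminus J$, so it belongs to $\cF$. This proves (ii).

\emph{Stability.} Regard the sets $P_u^\ge$ and $P_u^>$ computed from $Q$ as fixed subsets of $\Omega$. Form $C\subseteq Q$ by including
\begin{itemize}[leftmargin=1.5em]
\item for each $u\notin J$, a certificate at $Q$ for the map associated with $(J_u,P_u^>)$;
\item for each $u\notin J$ with $t_u\ne-\infty$, the point $t_u$ and a certificate at $Q$ for the map associated with $(J_u,P_u^\ge)$;
\item the point $x$, in the small case.
\end{itemize}
The set $C$ is nonempty, because either $x$ exists or some $t_u$ belongs to $Q$. Its size satisfies
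\[
|C|\le m\big(2\cdot4^{m-1}(m-1)!+1\big)+1\le4^mm!.
\]

Let $C\subseteq Q'\subseteq Q$. In $Q'$, each $P_u^>$ is still $J_u$-small. If $t_u\ne-\infty$, then $t_u\in Q'$ and $P_u^\ge$ is still $J_u$-large. By monotonicity in $P$, the thresholds computed from $Q'$ are therefore the same as those computed from $Q$. So the escaping points of $Q'$ are exactly the escaping points of $Q$ that lie in $Q'$. Either there are none in both sets, or $x$ is the least one in both. By \eqref{eq:escape}, the same case applies to $Q$ and $Q'$. The recursive calls use the same pairs $(J_u,P_u^\ge)$ or $(J_u,P_u^>)$, and their certificates ensure that they return the same sets. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Apply Lemma~\ref{lem:game} with $J=\emptyset$ and $P=\Omega$. In both the large and the small case, it gives for every $p\in Q$ a selected point $w$ with $\Delta(w,p)\in\cF$. Let $W(Q)$ be the union of the selected sets over all maximal intersecting families $\cF$. There are at most $2^{2^{M-1}}$ such families, so $W$ is $\beta(M)$-stable.

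Fix $p\in Q$, and suppose that $\Delta(w,p)\cup\Delta(w',p)\ne[M]$ for all $w,w'\in W(Q)$. Then the sets $[M]\setminus\Delta(w,p)$, for $w\in W(Q)$, are nonempty and pairwise intersecting. Extend them to a maximal intersecting family $\cF$. Some $w\in W(Q)$ has $\Delta(w,p)\in\cF$. Thus $\cF$ contains a set and its complement, a contradiction.
\end{proof}

\subsection{Stable lists of hypotheses}

The following theorem holds for every VC class.

\begin{theorem}[Stable covering]\label{thm:cover}
For all integers $d,k\ge1$ there is an integer $c_0$ with the following property. If $\cH$ has VC dimension at most $d$, then there is a $c_0$-stable map $S\mapsto L(S)\subseteq\cH$ on the finite subsets of $\cZ$ such that $|L(S)|\le2^{c_0}$ and, whenever $S$ is realizable, every subset of $S$ of size at most $k$ is fit by a member of $L(S)$.
\end{theorem}

The construction selects examples in $d+1$ rounds. The examples selected so far split $\cH$ into cells. Each cell ranks the small subsets of $S$ by how late its first fitting hypothesis appears. Lemma~\ref{lem:box} then selects subsets such that two of them dominate any given subset in all cells at once. If some $k$ examples remain uncovered, we go through the rounds in reverse and add one point to a shattered set in each round.

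\begin{proof}
Fix a well-order $\prec$ on $\cH$, and adjoin a largest element $\infty$. For $G\subseteq\cH$ and finite $T\subseteq\cZ$, let $g_G(T)$ be the least member of $G$ that fits $T$, or $\infty$ if there is none. Order the finite subsets of $\cZ$ by the value of $g_G$, breaking ties by one fixed linear order. Call the resulting linear order $\le_G$. Thus $T\le_GT'$ implies $g_G(T)\preceq g_G(T')$.

The \emph{cells} of a finite set $V\subseteq\cZ$ are the nonempty classes of hypotheses in $\cH$ that have the same pattern of errors on $V$. There are at most $2^{|V|}$ cells. Define integers, depending only on $d$ and $k$, by
\[
b_0=k,\qquad N_r=\binom{b_r}{r},\qquad b_{r+1}=3^{N_r}b_r\qquad(0\le r\le d).
\]
By induction, $b_r\ge r+1$ and $N_r\ge1$.

\emph{Construction.} Start with $V_{d+1}=\emptyset$. For $r=d,d-1,\dots,0$, obtain $V_r$ from $V_{r+1}$ as follows. For each $i\in\{0,\dots,N_r-1\}$, put $j=3^ib_r$ and apply Lemma~\ref{lem:box} to
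\[
\Omega=\cZ^{(j)},\qquad Q=S^{(j)},\qquad\text{and the orders }\le_G\text{ for all cells $G$ of }V_{r+1}.
\]
Let $W_{r,i}\subseteq S^{(j)}$ be the selected family. Let $V_r$ be the union of $V_{r+1}$ and all members of all the families $W_{r,i}$. Then $V_{d+1}\subseteq\dots\subseteq V_0\subseteq S$. Finally, let $L(S)$ consist of the least member of each cell of $V_0$.

\emph{Stability.} Put $c_{d+1}=0$ and
\[
c_r=c_{r+1}+N_r\,b_{r+1}\,\beta\big(2^{c_{r+1}}\big).
\]
Suppose that $S\mapsto V_{r+1}$ is $c_{r+1}$-stable. By Lemma~\ref{lem:calculus}(b), $V_{r+1}$ has at most $2^{c_{r+1}}$ cells. Once $V_{r+1}$ is given, the orders $\le_G$ do not depend on $S$. Parts (a) and (c) of that lemma then show that $S\mapsto V_r$ is $c_r$-stable. Hence $L$ is $c_0$-stable and $|L(S)|\le2^{c_0}$.

\emph{Covering.} We first note that
\begin{equation}\label{eq:inlist}
\text{if $G$ is a cell of $V_{r+1}$, $w\in W_{r,i}$ and $g_G(w)\ne\infty$, then $g_G(w)\in L(S)$.}
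\end{equation}
Indeed, $V_{r+1}\cup w\subseteq V_0$. So every member of the cell of $V_0$ that contains $g_G(w)$ lies in $G$ and fits $w$, and $g_G(w)$ is the least member of that cell.

Now let $S$ be realizable, and suppose that some $B_0\subseteq S$ with $|B_0|\le k$ is fit by no member of $L(S)$. For $r=0,\dots,d+1$ we construct a set $B_r$ with $B_0\subseteq B_r\subseteq S$ and $|B_r|\le b_r$ such that
\begin{equation}\label{eq:invariant}
\begin{gathered}
\text{every cell of $V_r$ that contains a hypothesis fitting $B_r$}\\
\text{shatters some $r$-element subset of $B_r$.}
\end{gathered}
\end{equation}
For $r=0$ this holds because every cell shatters the empty set.

Given $B_r$ with $r\le d$, put $T_0=B_r$. Suppose that $T_i\subseteq S$ has been defined, where $i<N_r$ and $|T_i|\le3^ib_r$. Lemma~\ref{lem:box} gives $w_i,w_i'\in W_{r,i}$ such that
\begin{equation}\label{eq:dominate}
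g_G(T_i)\preceq\max\{g_G(w_i),g_G(w_i')\}\qquad\text{for every cell $G$ of }V_{r+1}.
\end{equation}
Put $T_{i+1}=T_i\cup w_i\cup w_i'$, so that $|T_{i+1}|\le3^{i+1}b_r$. Set $B_{r+1}=T_{N_r}$.

To verify \eqref{eq:invariant} for $r+1$, let $G$ be a cell of $V_{r+1}$ that contains a hypothesis fitting $B_{r+1}$. Then $g_G(T)\ne\infty$ for all $T\subseteq B_{r+1}$. Put $h_i=g_G(T_i)$ for $0\le i\le N_r$.

For each $i<N_r$, the hypothesis $h_i$ errs at some example $z_i\in w_i\cup w_i'$. Otherwise $h_i$ fits both $w_i$ and $w_i'$, so $g_G(w_i)\preceq h_i$ and $g_G(w_i')\preceq h_i$. By \eqref{eq:dominate}, $h_i$ then equals $g_G(w_i)$ or $g_G(w_i')$, and \eqref{eq:inlist} gives $h_i\in L(S)$. This is impossible because $h_i$ fits $B_0$.

Let $G_i\subseteq G$ be the cell of $V_r$ that contains $h_i$. Since $h_i$ fits $B_r$, the cell $G_i$ shatters an $r$-element subset of $B_r$. There are $N_r+1$ indices and at most $N_r$ such subsets. Hence there are $i<i'$ such that $G_i$ and $G_{i'}$ shatter the same $r$-element set $A\subseteq B_r$.

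The example $z_i$ belongs to both $V_r$ and $T_{i'}$. Therefore every member of $G_i$ errs at $z_i$, and no member of $G_{i'}$ does. In particular $z_i\notin A$. It follows that $G_i\cup G_{i'}\subseteq G$ shatters $A\cup\{z_i\}\subseteq B_{r+1}$. This proves \eqref{eq:invariant} for $r+1$.

The only cell of $V_{d+1}=\emptyset$ is $\cH$. It contains a hypothesis fitting $B_{d+1}$, because $S$ is realizable. So $\cH$ shatters $d+1$ examples, a contradiction.
\end{proof}

\subsection{From a list to a single hypothesis}

A covering list lets us replace the sample by a larger set of examples that depends stably on it.

\begin{proposition}\label{prop:hull}
Let $\cH$ have VC dimension at most $d$, let $k\ge1$, and put $c(d,k)=c_0+2^{2^{c_0}}+1$ with $c_0$ as in Theorem~\ref{thm:cover}. There is a $c(d,k)$-stable map $S\mapsto\widehat S\subseteq\cZ$ such that $S\subseteq\widehat S$, and $\widehat S$ is $k$-realizable whenever $S$ is realizable. If $\cX$ is countable, the map can be chosen so that $\widehat S$ is finite.
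\end{proposition}

\begin{proof}
The \emph{type} of an example is the set of members of $L(S)$ that err at it. Let $\widehat S$ consist of all examples in $\cZ$ whose type occurs in $S$. There are at most $2^{2^{c_0}}$ types. A certificate for $L(S)$, together with one example of $S$ of each occurring type, is a certificate for $\widehat S$.

Let $S$ be realizable, and take at most $k$ examples of $\widehat S$. Replace each by an example of $S$ of the same type. Some $h\in L(S)$ fits the replacements, and it therefore fits the original examples. So $\widehat S$ is $k$-realizable.

If $\cX$ is countable, fix an enumeration of $\cZ$. For nonempty $S$, keep only those examples of $\widehat S$ that come no later than the last example of $S$, and add that last example to the certificate. For empty $S$, the set $\widehat S$ is already empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
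The learner computes $\widehat S$ and outputs the least member of $\cH$ that fits it. If there is none, it outputs a fixed member of $\cH$. This learner is proper, deterministic and $c(d,k)$-stable, so Lemma~\ref{lem:cmi} bounds its CMI.

If $S$ is realizable, then $\widehat S$ is $k$-realizable. Under either assumption of the theorem, $\widehat S$ is then realizable. Since $S\subseteq\widehat S$, the learner is consistent.

Each of the $d+1$ steps defining $b_{d+1}$, and each of the $d+1$ steps defining $c_0$, uses a bounded number of exponentiations. This gives the stated bound on $c(d,k)$.
\end{proof}

\begin{remark}[Comparison with the least consistent hypothesis]
The learners of \cite[Thm.~4.9]{HDMR} and \cite{Ch} output the least hypothesis that fits $S$ itself. For an arbitrary well-order, this is not enough under the dual Helly condition. Take the point functions on $\mathbb N$ together with the zero function, so that $k_w=2$, and place the zero function last. On all-zero data spread uniformly over an initial segment of about $2n/\log n$ points, this rule has risk of order $\log(n)/n$. Its CMI is therefore unbounded.
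\end{remark}

\begin{remark}
This section uses only the sets on which hypotheses err. Its results therefore hold for any $\{0,1\}$-valued loss, with $d$ the VC dimension of the loss class and with countability of $\cX$ replaced by countability of $\cZ$.
\end{remark}

\section{Universality of CMI for Proper Learning}

A class with very large hollow stars can still be easy to learn properly at a particular sample size. For example, suppose that $\cH$ consists of the point functions on a domain with far more than $n$ points. Then a random point function is a good answer to an all-zero sample. The next theorem shows that the CMI framework accounts for every such case.

\begin{theorem}\label{thm:universal}
There is a nondecreasing function $F\colon[0,\infty)\to[0,\infty)$ such that, for every class $\cH$ on a countable domain and every $n\ge1$,
\[
\tfrac13\,n\mathsf R_n(\cH)\ \le\ \mathsf I_n(\cH)\ \le\ F\big(n\mathsf R_n(\cH)\big).
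\]
One can take $F(\rho)$ to be a tower of twos of height $O(1+\rho)$.
\end{theorem}

\begin{remark}
The universality theorem of \cite[Thm.~5.1]{HDMR} concerns the evaluated CMI of a given consistent learner. For risk $\rho/n$ it gives a bound of order $\rho\log n$. Theorem~\ref{thm:universal} changes the learner. In return, it bounds the full CMI, preserves properness, and has no dependence on $n$.
\end{remark}

\subsection{Consequences of small risk}

We use three properties of classes with small $\mathsf R_n$. The first is the standard lower bound \cite{EHKV}
\begin{equation}\label{eq:vc}
n\mathsf R_n(\cH)\ge\tfrac18\min\{d-1,n\}\qquad(n\ge2).
\end{equation}
To see it for $d\ge2$, give mass $1/n$ to each of $\min\{d-1,n\}$ points of a shattered set, put the remaining mass on one more point of the set, and choose the labels uniformly at random. Each point of mass $1/n$ is unseen with probability $(1-1/n)^n\ge1/4$, and is then misclassified with probability $1/2$.

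The second property is that hollow stars of intermediate size cannot occur. This is a version of the coupon collector bound of \cite{BHMZ}, and we prove it in Appendix~\ref{app:star}.

\begin{lemma}\label{lem:star}
Suppose that $\cH$ has a hollow star of size $q+2$, and let $\lambda>0$ satisfy $2e^{2\lambda}\le q\le n/(2\lambda)$. Then $n\mathsf R_n(\cH)\ge\lambda/4$.
\end{lemma}

The third property takes the place of the Helly condition in the last step of our construction.

\begin{lemma}\label{lem:lottery}
Let $n\ge2$ and $1\le m\le n$, and let $A\subseteq\cZ$ be finite, nonempty and $(m+1)$-realizable. There is a finitely supported distribution $\mu_A$ on $\cH$ such that
\[
\PP_{h\sim\mu_A}(h\text{ errs at }z)\le\frac{4n\mathsf R_n(\cH)}{m}\qquad\text{for every }z\in A.
\]
\end{lemma}

\begin{proof}
The class has finitely many error patterns on $A$. By the minimax theorem, it suffices to show that every distribution $\nu$ on $A$ satisfies
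\[
v:=\min_{h\in\cH}R_\nu(h)\le\frac{4n\mathsf R_n(\cH)}{m}.
\]

Draw $\xi_0,\dots,\xi_m$ independently from $\nu$. Let $I$ be an independent index that equals each of $1,\dots,m$ with probability $1/n$, and equals $0$ otherwise. Let $\cD_\xi$ be the law of $\xi_I$ given $\xi$. This distribution is realizable because $A$ is $(m+1)$-realizable.

Run any proper learner on $(\xi_{I_1},\dots,\xi_{I_n})$, where $I_1,\dots,I_n$ are independent copies of $I$, and let $h$ be its output. Fix $i\in[m]$. With probability at least $1/4$, the index $i$ is absent from $I_1,\dots,I_n$. Conditionally on this event, $h$ is independent of $\xi_i$, so it errs at $\xi_i$ with probability at least $v$. Therefore
\[
\EE R_{\cD_\xi}(h)\ge\frac1n\sum_{i=1}^m\PP(h\text{ errs at }\xi_i)\ge\frac{mv}{4n}.
\]
This holds for every proper learner, so $\mathsf R_n(\cH)\ge mv/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
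The first inequality is \eqref{eq:easy}. For the second, let $\rho=\max\{1,\lceil n\mathsf R_n(\cH)\rceil\}$. If $n\le8\rho$, then any consistent proper learner shows that $\mathsf I_n(\cH)\le8\rho\log2$.

Suppose that $n>8\rho$. By \eqref{eq:vc}, the VC dimension is at most $8\rho+1$. Put
\[
\lambda=5\rho,\qquad k=\lceil2e^{2\lambda}\rceil+1,\qquad m=\lceil n/(2\lambda)\rceil .
\]
There is no hollow star of size $s$ with $k<s\le m+1$. For such a star, $q=s-2$ would satisfy the assumptions of Lemma~\ref{lem:star}, which would give $n\mathsf R_n(\cH)\ge5\rho/4>\rho$. Consequently every $k$-realizable set is $(m+1)$-realizable.

The learner computes the finite set $\widehat S$ of Proposition~\ref{prop:hull}, with parameters $8\rho+1$ and $k$. If $\widehat S$ is $k$-realizable, it draws its output from the distribution $\mu_{\widehat S}$ of Lemma~\ref{lem:lottery}. Here we fix one distribution $\mu_A$ in advance for each eligible set $A$. Otherwise it outputs a fixed member of $\cH$.

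The output depends only on $\widehat S$ and independent randomness, so Lemma~\ref{lem:cmi} applies. If $S$ is realizable, then $\widehat S$ is $k$-realizable and contains $S$. The expected number of training errors is then at most $n\cdot4\rho/m\le40\rho^2$. Hence
\[
\mathsf I_n(\cH)\le2\,c(8\rho+1,k)\log2+40\rho^2 .
\]
The right side depends only on $\rho$ and is at most a tower of twos of height $O(\rho)$.
\end{proof}

\subsection{A trichotomy}

\begin{corollary}\label{cor:trichotomy}
Let $\cH$ be a class on a countable domain.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $d<\infty$ and $k_o<\infty$, then $\mathsf I_n(\cH)$ and $n\mathsf R_n(\cH)$ are bounded.
\item If $d<\infty$ and $k_o=\infty$, then both are $O(\log n)$, and both are at least $(\log n)/48$ for infinitely many $n$.
\item If $d=\infty$, then both are $\Theta(n)$.
\end{enumerate}
In each case a deterministic consistent proper learner attains the upper bounds. The class has a proper stable compression scheme of finite size exactly in case (i).
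\end{corollary}

\begin{proof}
By \eqref{eq:easy}, it suffices to bound $\mathsf I_n$ from above and $n\mathsf R_n$ from below. Case (i) is Theorem~\ref{thm:helly}.

In case (ii), the upper bound is attained by the empirical risk minimizer of \cite{SZ}, whose CMI is $O(d\log n)$. For the lower bound, take a hollow star of size $q+2$ with $q$ large, and put $\lambda=\frac12\log(q/2)$ and $n=\lceil2\lambda q\rceil$. Then $\log n\le4\lambda$, so Lemma~\ref{lem:star} gives $n\mathsf R_n(\cH)\ge(\log n)/16$.

Case (iii) follows from \eqref{eq:vc} and the bound $\CMI\le n\log2$.

Finally, Theorem~\ref{thm:helly} gives a proper stable scheme in case (i). Conversely, such a scheme has expected risk $O(1/n)$ \cite{BHMZ}, which excludes the other two cases.
\end{proof}

The same proof applies to closed classes on any domain, since they have $k_o=k_w$. On countable domains, case (i) also includes the classes with $k_o<\infty=k_w$, where the two parameters of \cite{BHMZ} disagree.

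\begin{remark}
Haghifam et al.\ \cite{HDMR} showed that the entire version space can be released with bounded CMI exactly when the star number is finite. Corollary~\ref{cor:trichotomy} is the counterpart for releasing one member of the version space. For VC classes on a countable domain, this is possible exactly when the hollow star number is finite.
\end{remark}

\begin{remark}
The logarithm in case (ii) is caused by properness. With $k=2$, the set $\widehat S$ of a realizable sample never contains both $(x,0)$ and $(x,1)$. The indicator of $\{x:(x,1)\in\widehat S\}$ is then a consistent, possibly improper, output whose CMI is bounded in terms of $d$ alone.
\end{remark}

\section{Limitations and Open Problems}

Our results settle the dependence on $n$, but the constants are very large. The proper learner of \cite{BHMZ} has risk $O(1/n)$ with a constant that is linear in $d$ and polynomial in $k_w$. Theorem~\ref{thm:helly} does not recover that constant. The only lower bound on $\sup_n\mathsf I_n$ proved here is $\Omega(d+\log k_o)$, from \eqref{eq:vc} and Lemma~\ref{lem:star}, once $d$ or $k_o$ is large. We do not know whether a bound polynomial in $d$ and $k_w$ holds, or whether the function $F$ in Theorem~\ref{thm:universal} can be linear. Whether every VC class has an improper consistent learner with CMI $O(d)$ also remains open.

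Linear bounds would need an argument that goes beyond Lemma~\ref{lem:cmi}. Stable compression can require size quadratic in $d$ \cite{StableLower}, and proper compression of general VC classes can require exponential size \cite{ProperLower}.

Finally, countability is used only to make $\widehat S$ finite and to avoid questions of measurability. It would be interesting to know whether finite VC dimension and finite hollow star number suffice for a proper stable compression scheme on an arbitrary domain.

\appendix

\section{Proof of Lemma~\ref{lem:cmi}}\label{app:cmi}

Fix the value of $Z$, so that $Y=\Phi(S_n)$ is a function of $U$. By the data processing inequality, it suffices to bound $I(Y;U)$. Let $E_i$ be the event that flipping $U_i$ changes $Y$. This event is determined by $U_{-i}$, the other coordinates of $U$. Outside $E_i$, the bit $U_i$ is uniform given $(U_{-i},Y)$. On $E_i$, it is determined by $(U_{-i},Y)$. The chain rule and the fact that conditioning reduces entropy give
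\[
I(Y;U)=n\log2-H(U\mid Y)\le\sum_{i=1}^n\big(\log2-H(U_i\mid U_{-i},Y)\big)=\log2\sum_{i=1}^n\PP(E_i).
\]

Let $S_{-i}$ be the training sample with position $i$ deleted. On $E_i$, at least one of the two values of $U_i$ gives an output different from $\Phi(S_{-i})$. Hence
\[
\PP(E_i)\le2\,\PP\big(\Phi(S_n)\ne\Phi(S_{-i})\big).
\]
Fix a certificate for $S_n$. If deleting position $i$ changes $\Phi$, then the example at that position belongs to the certificate and occurs only once in $S_n$. So at most $c$ positions have this property, and $\sum_i\PP(E_i)\le2c$. The bound holds for every value of $Z$, and averaging over $Z$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:star}}\label{app:star}

Let the hollow star be $\{z_0,z_1,\dots,z_{q+1}\}$. For $i\in[q+1]$, let $\cD_i$ give mass $\lambda/n$ to each $z_j$ with $j\in[q+1]\setminus\{i\}$, and the remaining mass to $z_0$. The mass of $z_0$ is $1-q\lambda/n\ge1/2\ge\lambda/n$. Each $\cD_i$ is realizable, since it is supported on a proper subset of the star.

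Choose $i$ uniformly, run any proper learner on $n$ examples from $\cD_i$, and let $h$ be its output. Let $J\subseteq[q+1]$ be the set of indices $j$ for which $z_j$ is unseen. Given the sample and $h$, the index $i$ is uniform on $J$. The hypothesis $h$ errs somewhere on the star, so its risk is at least $\lambda/n$ unless $z_i$ is its only error there. That exception has conditional probability at most $1/|J|$. Therefore
\[
\EE R_{\cD_i}(h)\ge\frac{\lambda}{2n}\,\PP(|J|\ge2).
\]

Given $i$, the variable $N=|J|-1$ is a sum of $q$ indicators. They are pairwise negatively correlated, because $(1-2\lambda/n)^n\le(1-\lambda/n)^{2n}$. Thus $\operatorname{Var}N\le\EE N$. Since $\lambda/n\le1/2$,
\[
\EE N=q(1-\lambda/n)^n\ge qe^{-2\lambda}\ge2 .
\]
Chebyshev's inequality gives $\PP(N=0)\le1/\EE N\le1/2$. Hence $\EE R_{\cD_i}(h)\ge\lambda/(4n)$, and the same bound holds for some fixed $i$. \qed

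\end{document}
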